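# Sharp Smoothness Conditions and a Universal Orlicz Function for the Robust Orlicz Risk, with an Application to Photovoltaic Power Generation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yoshioka and Tsujimura derived a Hamilton–Jacobi–Bellman equation from a robust Orlicz recursion with a smooth Orlicz function. We determine how far this derivation extends for controlled diffusions with bounded Lipschitz coefficients and bounded, uniformly continuous running costs. The recursion converges to their equation in all models with uncontrolled volatility exactly when the Orlicz function has a finite symmetric second derivative at 1. If controlled volatility is allowed, the exact condition is a second-order Taylor expansion at 1. We also construct a single continuously differentiable Orlicz function whose subsequential limits include every Hamiltonian possible for its slope at 1. Even with step-dependent Orlicz functions, a finite continuous gradient nonlinearity is attainable only if it satisfies a complete monotonicity condition, and we identify the attainable class exactly. In the photovoltaic model with Lipschitz irradiance and demand, the values generated by our function accumulate at every point between the value for zero curvature and the cost of a permanently overcast sky.

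## 1. INTRODUCTION

### 1.1. Background

The robust Orlicz risk of Bellini et al. [2,3] measures risk by a convex function $\Phi$ and model uncertainty by a penalty. It has been applied to environmental management [4,5]. Yoshioka and Tsujimura [1] nested it over short time steps, with an entropy penalty and an uncertainty aversion $\eta$, to control a solar panel with a battery. Assuming that $\Phi$ and the value $\Psi$ are smooth, they obtained a Hamilton–Jacobi–Bellman (HJB) equation with the nonlinear term

$$\frac{\gamma}{2\Psi}|b^\top\nabla\Psi|^2,\qquad \gamma=\eta\Phi'(1)+\frac{\Phi''(1)}{\Phi'(1)}, \tag{1}$$

where $b$ is the volatility. They emphasized that only two derivatives of $\Phi$ survive in the limit. The risk itself needs no smoothness, however. It is therefore natural to ask how much smoothness (1) requires, and which other nonlinear terms an Orlicz recursion can produce.

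Related limits have a long history. Duffie and Epstein [6] observed that different one-period preferences can be indistinguishable under Brownian information, and Kraft and Seifried [7] proved convergence for Kreps–Porteus utility. Stadje [8] obtained backward stochastic equations from rescaled one-period risk measures. Pichler and Schlotter [9] obtained the term $|b^\top\nabla\Psi|$ by nesting coherent risk measures. Recently, Fuhrmann et al. [10] obtained finite convex Hamiltonians along subsequences for penalties bounded below by transport costs. These results give sufficient conditions for a limit. To our knowledge, neither necessary and sufficient conditions on a fixed Orlicz function nor the exact set of Orlicz limits has been found.

### 1.2. Contribution

This paper provides:

- ✓ The exact smoothness needed for the HJB equation of [1].
- ✓ A universal Orlicz function, together with an obstruction that no Orlicz function overcomes.
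- ✓ The exact range of limiting values in the photovoltaic model.

The first two items concern diffusions with bounded Lipschitz coefficients, bounded uniformly continuous running costs, and zero terminal cost. Degenerate volatility is allowed. The value is assumed neither smooth nor positive.

#### 1.2.1 Smoothness

There are two thresholds. Convergence in all models with uncontrolled volatility is equivalent to the existence of a finite symmetric second derivative of $\Phi$ at 1. Convergence in all models requires a Taylor expansion, because a controller of the volatility can skew the noise within one step. Necessity of the first condition is a Tauberian statement, in the spirit of Loomis's converse to Fatou's theorem [11].

#### 1.2.2 Attainable Equations

With uncontrolled volatility, the limiting terms have the form $\Psi H(|b^\top\nabla\Psi|/\Psi)$, where $\ell\mapsto H'(\ell^{-1/2})$ is completely monotone. A gradient constraint may also appear. One fixed $\Phi$, smooth except at 1, produces every $H$ that its slope at 1 permits. The construction places different targets on separated scales, an idea taken from Doeblin's universal laws [12] and O'Neil's universal measure [13]. Our convergence proof follows Barles and Souganidis [14]. It uses convexity to handle the singular term, as is done for backward equations in [15].

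#### 1.2.3 Application

We treat the battery model of [1], including its state constraints and depletion penalty, for Lipschitz irradiance and demand. For $\eta>0$ and interior initial states, the values for the universal function accumulate on a whole interval. No Orlicz function with the same derivative at 1 has a cluster point outside it.

#### 1.2.4 Organization of the Paper

**Section 2** describes the models. **Section 3** states the general results, and **Section 4** treats the photovoltaic system. **Section 5** concludes. All proofs are in the **Appendices**.

## 2. STOCHASTIC MODEL

### 2.1. Controlled Diffusion

Fix $T>0$. A *model* consists of a compact control set $A$, a running cost $D(t,x,v)\ge0$, and an equation in $\mathbb R^d$,

$$dX_t=\mu(t,X_t,u_t)\,dt+b(t,X_t,u_t)\,dB_t. \tag{2}$$

The functions $\mu,b,D$ are bounded and uniformly continuous. The functions $\mu,b$ are Lipschitz in $(t,x)$, uniformly in $v$. Controls are $A$-valued and progressively measurable for the filtration $(\mathcal F_t)$ of the Brownian increments after the initial time. A model is *drift-controlled* if $b$ does not depend on $v$.

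### 2.2. Cloud Cover and Battery

In the photovoltaic system of [1], the cloud cover $X\in[0,1]$ and the storage $Y\in[0,\bar Y]$ satisfy

$$dX_t=r(a-X_t)\,dt+\sigma X_t(1-X_t)\,dB_t,\qquad dY_t=(f(t,X_t)-u_t)\,dt, \tag{3}$$

with $f(t,x)=I_t(1-f_0x^{f_1})$. Here $r,\sigma>0$, $0<a<1$, $0<f_0\le1$ and $f_1\ge1$. The panel constants are absorbed into the irradiance $I\ge0$.

An admissible discharge keeps $Y$ in $[0,\bar Y]$. It satisfies $u=0$ when $Y=0$, $0\le u\le U$ when $0<Y<\bar Y$, and $f\le u\le\max\{U,f\}$ when $Y=\bar Y$. The cost is

$$D=D_0(t,u)+w_2\mathbb I(Y=0),\qquad D_0(t,u)=\tfrac12(\lambda_t-u)_+^2+\tfrac{w_1}2(U-u)_+^2, \tag{4}$$

with $U,w_1>0$, $w_2\ge0$ and $0\le\lambda_t\le U$. We take $I$ and $\lambda$ deterministic and Lipschitz. This system is not a model in the sense of **Section 2.1**, and it is treated separately.

### 2.3. Model Uncertainty

For a progressive process $\phi$ satisfying Novikov's condition, let $\mathbb Q(\phi)$ be the measure under which $B-\int\phi\,dt$ is a Brownian motion. For $\eta>0$ and bounded $\mathcal F_{t+k}$-measurable $\xi$,

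$$\sup_\phi\mathbb E_{\mathbb Q(\phi)}\Big[\xi-\int_t^{t+k}\frac{|\phi_s|^2}{2\eta}ds\,\Big|\,\mathcal F_t\Big]=\frac1\eta\log\mathbb E[e^{\eta\xi}\mid\mathcal F_t]. \tag{5}$$

This is the variational formula for relative entropy [17]. Novikov's condition causes no loss, since the optimal $\phi$ can be stopped when $\int|\phi|^2ds$ reaches a large level. We also allow $\eta=0$, meaning that only $\phi=0$ is used.

## 3. ORLICZ RISK AND HJB EQUATIONS

### 3.1. Recursive Utility

An *Orlicz function* is a strictly increasing convex map $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$. Let $p\ge1$ be the average of its one-sided derivatives at 1, and set

$$\Theta(z)=\frac{e^{\eta(\Phi(z)-1)}-1}{\eta p}\quad(\eta>0),\qquad \Theta(z)=\frac{\Phi(z)-1}{p}\quad(\eta=0). \tag{6}$$

Then $\Theta$ is convex and strictly increasing, $\Theta(1)=0$, and $\Theta(z)\ge z-1$. By (5), the one-step robust Orlicz risk in Eqs. (8) and (11) of [1] is

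$$\rho_t(Z)=\operatorname{ess\,inf}\{h>0\ \ \mathcal F_t\text{-measurable}:\ \mathbb E[\Theta(Z/h)\mid\mathcal F_t]\le0\}. \tag{7}$$

Time steps always have the form $k=T/N$ with $N\in\mathbb N$. Given a control, define on the time grid

$$J_T=0,\qquad J_t=\rho_t\Big(J_{t+k}+\int_t^{t+k}D\,ds\Big). \tag{8}$$

The value $\Psi^k(t,x)$ is the infimum of $J_t$ over controls started from $(t,x)$. Convergence of values means locally uniform convergence on the grids.

### 3.2. HJB Equations

Let $G$ be a standard normal variable with density $\nu$, and put $K(z,s)=\mathbb E(zG-s)_+$. Let $\mathcal H$ be the class of functions on $[0,\infty)$ of the form

$$H(z)=\int_{[0,\infty)}K(z,s)\,m(ds)\quad(z\le L),\qquad H(z)=+\infty\quad(z>L). \tag{9}$$

Here $0<L\le\infty$, and $m$ is a nonnegative measure for which the integral is finite when $z<L$. Such an $H$ is convex, nondecreasing and left-continuous, with $H(0)=H(0+)=0$.

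On $(0,L)$ we have $H'(z)=\int\nu(s/z)\,m(ds)$, which is a Laplace transform in $z^{-2}$. Hence $H$ determines $m$. By Bernstein's theorem [16], $H'$ has this form exactly when

$$(-1)^j\frac{d^j}{d\ell^j}\big[H'(\ell^{-1/2})\big]\ge0\qquad(\ell>L^{-2},\ j=0,1,2,\dots). \tag{10}$$

We obtain $\overline{\mathcal H}$ by adding the degenerate element with $L=0$, which vanishes at 0 and is infinite elsewhere. We write $H_n\to H$ for pointwise convergence at all $z\ne L$. The quadratic $q_\gamma(z)=\gamma z^2/2$ corresponds to $m=2\gamma\,ds$ and $L=\infty$.

Let $H^*\ge0$ be the convex conjugate of $H$. For $h\ge0$ and a vector $z$, put

$$\hat H(h,z)=\sup\{\phi\cdot z-hH^*(|\phi|):H^*(|\phi|)<\infty\}.$$

This equals $hH(|z|/h)$ for $h>0$. It is subadditive and lower semicontinuous in $(h,z)$, and nonincreasing in $h$. The HJB equation is

$$\inf_{v\in A}\{\mathcal G_v\Psi+\hat H(\Psi,b^\top\nabla\Psi)\}=0,\qquad\Psi(T,\cdot)=0, \tag{11}$$

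where $\mathcal G_v\varphi=\partial_t\varphi+\mu\cdot\nabla\varphi+\frac12\operatorname{tr}(bb^\top\nabla^2\varphi)+D$. For $H=q_\gamma$ this is the equation of [1]. In general, $H^*(|\phi|)$ takes the place of the discount rate $\phi^2/(2\gamma)$ found there.

We use viscosity sub- and supersolutions that are bounded and nonnegative. The following tests are made at interior points.

- An upper semicontinuous $\Psi$ is a *subsolution* if, wherever a smooth $\varphi$ touches it from above and $\Psi>0$, we have $\mathcal G_v\varphi+\hat H(\Psi,b^\top\nabla\varphi)\ge0$ for every $v$ with $|b^\top\nabla\varphi|<L\Psi$.
- A lower semicontinuous $\Psi$ is a *supersolution* if, wherever a smooth $\varphi$ touches it from below, the same expression is at most 0 for some $v$.

A *solution* is continuous, has both properties, and satisfies the terminal condition.

To find the Hamiltonian of a given step, put $\psi(s)=\Theta(1+s)-s$ for $|s|\le1/2$. Continue $\psi$ affinely with its endpoint slopes. It is then convex and nonnegative on $\mathbb R$, with $\psi(0)=0$. Set

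$$H_k(z)=k^{-1}\,\mathbb E\psi(z\sqrt k\,G). \tag{12}$$

For a sequence $(\Phi_n,\eta_n,k_n)$ we write $\Theta_n,\psi_n,H_n$. The growth condition

$$\lim_{n\to\infty}k_n\log\Theta_n(R)=0\quad\text{for every }R>1 \tag{13}$$

holds automatically if $(\Phi,\eta)$ is fixed and $k_n\to0$. The next result is our basic tool (see **Appendix B**).

**Proposition 1** *Let $k_n\to0$. Then a subsequence of $H_n$ converges in $\overline{\mathcal H}$. If (13) holds and $H_n\to H\in\mathcal H$, then in every drift-controlled model (11) has a unique solution $\Psi_H$, and $\Psi^{k_n}\to\Psi_H$.*

We abbreviate $\Psi_{q_\gamma}$ to $\Psi_\gamma$.

### 3.3. Sharp Smoothness Conditions

Consider the following two conditions, with a finite constant $c$ and $s\to0$:

$$\Phi(1+s)+\Phi(1-s)-2=cs^2+o(s^2), \tag{14}$$

$$\Phi(1+s)=1+ps+\tfrac c2s^2+o(s^2). \tag{15}$$

**Proposition 2** *Fix $\Phi$, $\eta\ge0$ and $\gamma\in[0,\infty)$, and let $N\to\infty$.*

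*(a) The values $\Psi^{T/N}$ converge to a solution of (11) with $H=q_\gamma$ in every drift-controlled model if and only if (14) holds and $\gamma=\eta p+c/p$.*

*(b) They do so in every model if and only if (15) holds and $\gamma=\eta p+c/p$.*

The proof is in **Appendix C**.

**Remark 1** The two thresholds differ. The function equal to $z^2$ on $[0,1]$ and to $2z-1$ on $[1,\infty)$ has a Lipschitz derivative. It satisfies (14) with $c=1$, but not (15). For this function, the equation in Appendix A of [1] is the limit in every drift-controlled model, and fails to be the limit in some model with controlled volatility.

### 3.4. A Universal Orlicz Function

Slightly below these thresholds, the limit can depend on the sequence of time steps in every possible way (see **Appendix D**).

**Proposition 3** *Let $p\ge1$.*

*(a) If $\Phi$ is differentiable at 1 with $\Phi'(1)=p$, then every cluster point of $(H_{T/N})_N$ belongs to $\{q_{\eta p}+H:H\in\overline{\mathcal H}\}$.*

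*(b) There is an Orlicz function $\Phi_\star$ with $\Phi_\star'(1)=p$ such that, for every $\eta\ge0$, every member of this set is a cluster point. It is infinitely differentiable away from 1, and $\Phi_\star'$ is Hölder continuous of every order below 1.*

For example, $\mathcal H$ contains all positive multiples of $z$, for which $m$ is an atom at 0. It contains those of $z^\alpha$ for $\alpha>1$, for which $m$ is proportional to $s^{\alpha-2}ds$. By **Proposition 1**, the single function $\Phi_\star$ produces in drift-controlled models the equation of [1] with every $\gamma\ge\eta p$. It also produces that equation with any of these powers added to $q_\gamma$, or with any constraint $|b^\top\nabla\Psi|\le L\Psi$, $L>0$.

### 3.5. Nonlinearities That Cannot Be Reached

Allowing $\Phi$ and $\eta$ to depend on the step in an arbitrary way gives no finite nonlinearity outside $\mathcal H$. The next result does not assume (13) (see **Appendix E**).

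**Proposition 4** *For a continuous $F:\mathbb R\to\mathbb R$, the following are equivalent.*

*(i) There is a sequence $(\Phi_n,\eta_n,k_n)$ with $\eta_n\ge0$ and $k_n\to0$ that has this property. In every uncontrolled one-dimensional model with $dX=dB$, if $S$ is a bounded classical solution of*

$$S_t+\tfrac12S_{xx}+D+S\,F(S_x/S)=0,\qquad S(T,\cdot)=0, \tag{16}$$

*that is positive for $t<T$, then $\Psi^{k_n}\to S$.*

*(ii) $F(z)=H(|z|)$ for some $H\in\mathcal H$ with $L=\infty$.*

**Remark 2** Suppose the distortion in the game of Proposition 2 of [1] is restricted by $|\phi|\le\bar\phi$, with $\bar\phi>0$. The resulting $F$ is quadratic near 0 and affine for large $z$. Members of $\mathcal H$ are analytic on $(0,L)$, so no Orlicz recursion produces this equation. Analyticity is not sufficient either. For $F=\log\cosh$, the function $\tanh(\ell^{-1/2})$ is strictly decreasing, while its derivative tends to 0 as $\ell\downarrow0$. It is therefore not convex, and (10) fails.

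## 4. APPLICATION

We return to the system of **Section 2.2**. Let $\underline f(t)=f(t,1)$ be the supply under a fully overcast sky. The corresponding deterministic cost is

$$W(y)=\min_\pi\int_0^TD_0(t,\pi_t)\,dt,$$

where the minimum is over measurable $\pi:[0,T]\to[0,U]$ such that

$$\int_0^t\pi\le y+\int_0^t\underline f,\qquad\int_s^t\pi\le\bar Y+\int_s^t\underline f\qquad(0\le s\le t\le T). \tag{17}$$

It is attained by convexity and weak compactness in $L^2$.

**Proposition 5** *Fix $\Phi$ and $\eta\ge0$ in the photovoltaic system.*

*(a) If $k_n\to0$ and $H_{k_n}\to H\in\mathcal H$, then $\Psi^{k_n}$ converges on $[0,T]\times[0,1]\times(0,\bar Y)$ to a continuous function $\Psi_H$ determined by $H$. In the interior, $\Psi_H$ is a viscosity solution of (11) with $A=[0,U]$. In particular, (14) gives convergence of the full sequence to $\Psi_{\eta p+c/p}$.*

*(b) Let $\eta>0$, $0<x<1$ and $0<y<\bar Y$. If $\Phi'(1)=p$ exists, every cluster point of $\Psi^{T/N}(0,x,y)$ lies in*

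$$[\Psi_{\eta p}(0,x,y),\ W(y)]. \tag{18}$$

*For $\Phi=\Phi_\star$, every point of (18) is a cluster point.*

*(c) In the setting of (b), the interval (18) has positive length if*

$$y+\int_0^T\underline f\,dt<U\,|\{t\in[0,T]:I_t>0\}|. \tag{19}$$

The proof is in **Appendix F**. The left endpoint of (18) is the value given by (1) with $\Phi''(1)=0$. Condition (19) says that an overcast sky cannot support full discharge during all daylight hours. With the values $f_0=0.81$ and $U=0.2$ of [1], and with $I\le1$, it holds once the total daylight time exceeds $100y$.

## 5. CONCLUSION

The smoothness of $\Phi$ assumed in [1] can be weakened to (14) for drift-controlled models and to (15) for general models, and no further. Without these conditions, one Orlicz function can generate every Hamiltonian compatible with its slope. Complete monotonicity is what restricts the finite nonlinearities that the recursion can reach.

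The necessity statements concern convergence over a class of models. An individual model may converge under weaker conditions. We have not identified the limit in general models when $L=0$, or classified the limits under controlled volatility when (15) fails.

# APPENDICES

## A. Auxiliary Results

The map $\rho_t$ is the conditional Luxemburg norm of the Orlicz function $\tilde\Phi=1-\Theta/\Theta(0)$. It is monotone, positively homogeneous and subadditive, and it fixes nonnegative $\mathcal F_t$-measurable variables. Consequently, adding a constant $\epsilon\ge0$ to the terminal value raises $J$ by at most $\epsilon$. Adding it to the cost rate raises $J_t$ by at most $\epsilon(T-t)$. We write $\rho$ for the unconditional version.

**Lemma A1** *In every model, with any constant terminal value $\epsilon\ge0$, the function $\Psi^k(t,\cdot)$ is bounded and uniformly continuous, and*

$$\Psi^k(t,x)=\inf_u\rho\Big(\Psi^k(t+k,X_{t+k})+\int_t^{t+k}D\,ds\Big). \tag{20}$$

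*Proof.* If $0\le Z,Z'\le M$, then $|\rho(Z)-\rho(Z')|\le\rho(|Z-Z'|)$, and convexity gives

$$\mathbb E\tilde\Phi(|Z-Z'|/h)\le M^{-1}\tilde\Phi(M/h)\,\mathbb E|Z-Z'|.$$

Thus $\rho$ is uniformly continuous for the $L^1$ distance on uniformly bounded sets.

Define $V$ by the recursion (20). By the standard stability estimate for (2) and backward induction, each one-step risk is uniformly continuous in $x$, uniformly in $u$. Hence $V(t,\cdot)$ is uniformly continuous.

Conditionally on the past, any control is a control for the future increments. So $J_t\ge V(t,X_t)$ by induction. Conversely, at each grid time partition $\mathbb R^d$ into small cubes, and choose a nearly optimal one-step control at one point of each cube. Concatenating these controls brings $J$ arbitrarily close to $V$. ∎

Let $m_k$ be the image under $s\mapsto|s|$ of the distributional second derivative of $s\mapsto k^{-1}\psi(\sqrt k\,s)$. For $z\ge0$,

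$$\frac{\psi(\sqrt k\,z)+\psi(-\sqrt k\,z)}k=\int(z-s)_+\,m_k(ds),\qquad H_k(z)=\int K(z,s)\,m_k(ds). \tag{21}$$

**Lemma A2** *Every sequence $H_n$ has a subsequence converging to some $H\in\overline{\mathcal H}$. If $L>0$, the measures $m_n$ can be taken to converge vaguely on $[0,\infty)$ to the measure of $H$.*

*Proof.* The functions $H_n'(z)=\int\nu(s/z)\,m_n(ds)$ are nondecreasing. Choose a subsequence along which they converge in $[0,\infty]$ at all positive rationals. Let $L$ be the supremum of the rationals with a finite limit, and let $L=0$ if there are none. Then $H_n(z)\to\infty$ for $z>L$.

If $L>0$, the $m_n$ are bounded on compact sets, so a further subsequence converges vaguely to a measure $m$. For $0<z<z'<L$, the ratio $\nu(s/z)/\nu(s/z')$ tends to 0 as $s\to\infty$. The tails are therefore uniformly small, and $H_n'(z)\to\int\nu(s/z)\,m(ds)<\infty$. Integrating in $z$ by dominated convergence completes the proof. ∎

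The set $\{h>0,\ |z|<Lh\}$ is open, and $\hat H$ is continuous on it. Also, $\hat H$ is lower semicontinuous everywhere and $A$ is compact. Hence our viscosity inequalities extend to closed semijets and are stable under half-relaxed limits, as in [18].

**Lemma A3** *Let $H\in\mathcal H$. In any model, let $\Psi_1$ be a subsolution and $\Psi_2$ a supersolution on $(t_0,T]\times\mathbb R^d$. If $\Psi_1\le\Psi_2$ at $t=T$, then $\Psi_1\le\Psi_2$.*

*Proof.* Suppose not. Put $\chi(t,x)=\alpha/(t-t_0)+\beta\sqrt{1+|x|^2}$. There are $\alpha,\theta>0$ such that $\sup(\Psi_1-\Psi_2-\chi)\ge\theta$ for all small $\beta>0$.

For small $\epsilon>0$, let the space-time points $\xi,\xi'$ maximize

$$\Psi_1(\xi)-\Psi_2(\xi')-\chi(\xi)-|\xi-\xi'|^2/(2\epsilon).$$

As $\epsilon\to0$ with $\beta$ fixed, these points stay in a compact set and $|\xi-\xi'|^2/\epsilon\to0$. We have $\Psi_1(\xi)-\Psi_2(\xi')\ge\theta$, so both times are eventually below $T$.

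Put $P=(\xi-\xi')/\epsilon$. Theorem 3.2 of [18] gives $(P,\mathsf X)$ in the closed superjet of $\Psi_1-\chi$ at $\xi$, and $(P,\mathsf Y)$ in the closed subjet of $\Psi_2$ at $\xi'$. They satisfy $e^\top\mathsf Xe-e'^\top\mathsf Ye'\le3|e-e'|^2/\epsilon$ for all vectors $e,e'$.

Take $v$ from the supersolution inequality, and set

$$z=b(\xi,v)^\top(P_x+\nabla\chi),\qquad z'=b(\xi',v)^\top P_x.$$

For small $\epsilon$ we have $|z-z'|\le C\beta$, where $C$ is independent of $\beta$. Choose $\beta$ with $C\beta<L\theta$. If $L<\infty$, finiteness of $\hat H(\Psi_2,z')$ forces $|z'|\le L\Psi_2$. In all cases, therefore, $|z|<L\Psi_1$, and the subsolution inequality applies to $v$. Subadditivity gives

$$\hat H(\Psi_1,z)-\hat H(\Psi_2,z')\le\hat H(\Psi_1-\Psi_2,z-z')\le\theta H(C\beta/\theta).$$

Subtracting the two viscosity inequalities and letting $\epsilon\to0$ yields

$$\alpha(T-t_0)^{-2}\le C'\beta+\theta H(C\beta/\theta),$$

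with $C'$ independent of $\beta$. This is false for small $\beta$. ∎

## B. Proof of Proposition 1

Compactness and uniqueness follow from **Lemmas A2 and A3**. Freeze the coefficients for $t<0$ and continue the recursion down to $-T$, so that 0 is an interior time. Steps 1 and 2 allow any limit $H\in\overline{\mathcal H}$. We write $k=k_n$.

*Step 1: Touching.* This step holds in every model. Suppose that, for large $n$, the values $\Psi^{k_n}$ lie between two positive constants on a time strip around $t<T$. Let a smooth $\varphi$ touch their upper half-relaxed limit from above at $(t,x)$.

Add a quartic term to $\varphi$, and modify it away from $(t,x)$ so that it is a large constant outside a compact set. The contact is then strict and global on the strip. Along a subsequence, $\Psi^{k_n}-\varphi$ has maximum points $(t_n,x_n)\to(t,x)$ on the grid, and $h_n=\Psi^{k_n}(t_n,x_n)\to\varphi(t,x)$. For a control started at $(t_n,x_n)$, put

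$$\kappa_n=\frac1{h_n}\Big(\varphi(t_n+k,X_{t_n+k})-\varphi(t_n,x_n)+\int_{t_n}^{t_n+k}D\,ds\Big).$$

By (20), $\rho(1+\kappa_n)\ge1$. Hence

$$\mathbb E\Theta_n(1+\kappa_n)\ge0\quad\text{for every control.} \tag{22}$$

If $\varphi$ touches the lower half-relaxed limit from below, modify it in the same way, keeping it positive and making it a small constant outside a compact set. Then $\inf_u\rho(1+\kappa_n)\le1$. Each $\Theta_n$ is Lipschitz on bounded sets, so

$$\mathbb E\Theta_n(1+\kappa_n)\le k^2\quad\text{for some control.} \tag{23}$$

In both cases $0\le1+\kappa_n\le R$ for a constant $R$. By Itô's formula, uniformly over controls,

$$\frac{\mathbb E\kappa_n}k=\frac1{k\,\varphi(t,x)}\,\mathbb E\int_{t_n}^{t_n+k}\mathcal G_{u_s}\varphi(t,x)\,ds+o(1). \tag{24}$$

*Step 2: The nonlinear term.* Let the model be drift-controlled. Put

$$z=(b^\top\nabla\varphi/\varphi)(t,x),\qquad \Lambda_n=k^{-1}\,\mathbb E[\Theta_n(1+\kappa_n)-\kappa_n]\ge0.$$

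We claim that, for arbitrary controls,

$$\liminf\Lambda_n\ge H(|z|),\qquad\text{and}\qquad\limsup\Lambda_n\le H(|z|)\ \text{ if }|z|<L. \tag{25}$$

Fix $0<\delta<1/2$. Let $\tau$ be the exit time of $X$ from a small ball about $x_n$. If the radius is small and $n$ is large, then $z_s=(b^\top\nabla\varphi)(s,X_s)/h_n$ satisfies $|z_s-z|\le\delta^2$ up to time $\tau\wedge(t_n+k)$. Moreover, $|\kappa_n|\le1/2$ on $\{\tau\ge t_n+k\}$.

Let $\Gamma$ be the finite-variation part of $\kappa_n$, so that $|\Gamma|\le Ck$. Set

$$M=\int_{t_n}^{\tau\wedge(t_n+k)}(z_s-z)\cdot dB_s,\qquad\tilde\kappa_n=z\cdot(B_{t_n+k}-B_{t_n})+M+\Gamma.$$

On $\{\tau\ge t_n+k\}$ we have $\Theta_n(1+\kappa_n)-\kappa_n=\psi_n(\tilde\kappa_n)$. By the exponential martingale inequality, the complement has probability at most $Ce^{-c_0/k}$ for some $c_0>0$. On it, $\Theta_n(1+\kappa_n)-\kappa_n\le\Theta_n(R)+1$ and $\psi_n(\tilde\kappa_n)\le2\Theta_n(2)|\tilde\kappa_n|$. Condition (13) and the Cauchy–Schwarz inequality now give

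$$\Lambda_n=\tilde\Lambda_n+o(1),\qquad\tilde\Lambda_n=k^{-1}\,\mathbb E\psi_n(\tilde\kappa_n).$$

Let $|\theta|\le1/\delta$. The martingale $2\theta M$ has quadratic variation at most $4\delta^2k$. Writing it as a stopped Brownian motion and using optional sampling, as in [19], we get $\mathbb E\psi_n(2\theta M)\le kH_n(2\delta)$. Jensen's inequality on the events $\{\pm G>0\}$ gives

$$\psi_n\big(\pm2\delta\sqrt{2k/\pi}\big)\le2kH_n(2\delta).$$

Hence $\psi_n(2\theta\Gamma)\le2kH_n(2\delta)$ for large $n$. By convexity,

$$\mathbb E\psi_n(\theta(M+\Gamma))\le2kH_n(2\delta).$$

Apply convexity with weights $1-\delta$ and $\delta$, first with $\theta=1/\delta$ and then with $\theta=-(1-\delta)/\delta$. This gives

$$\tilde\Lambda_n\le H_n\Big(\frac{|z|}{1-\delta}\Big)+2\delta H_n(2\delta),\qquad H_n((1-\delta)|z|)\le\tilde\Lambda_n+2\delta H_n(2\delta).$$

The first inequality gives the upper bound in (25), on letting $n\to\infty$ and then $\delta\to0$. The lower bound is trivial for $z=0$. For $z\ne0$ and $2\delta\le(1-\delta)|z|$, the second inequality gives $\tilde\Lambda_n\ge(1-2\delta)H_n((1-\delta)|z|)$. The lower bound then follows from left-continuity of $H$.

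Combine (22), for constant controls, with (24) and (25). This shows that the upper limit is a subsolution at $(t,x)$. Likewise, (23)–(25) show that the lower limit is a supersolution.

*Step 3: Passing to the limit.* Let $H\in\mathcal H$. First use a terminal value $\epsilon>0$. The values then lie between $\epsilon$ and $\epsilon+\|D\|_\infty(T-t)$. Steps 1 and 2 apply at every interior point, and both half-relaxed limits equal $\epsilon$ at $T$. By **Lemma A3** they coincide. So the values converge to a solution with terminal value $\epsilon$.

The discrete values for terminal values $\epsilon$ and 0 differ by at most $\epsilon$. Hence the solutions just obtained converge uniformly as $\epsilon\to0$, and $\Psi^{k_n}$ converges to their limit. By stability, this limit solves (11). ∎

## C. Proof of Proposition 2

If $\Phi$ is differentiable at 1, expanding (6) gives

$$\Theta(1+s)=\frac{\Phi(1+s)-1}p+\frac{\eta p}2s^2+o(s^2). \tag{26}$$

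A finite symmetric second derivative of either $\Phi$ or $\Theta$ rules out a corner at 1. So the conditions in (a) and (b) are equivalent, respectively, to

$$\psi(s)+\psi(-s)=\gamma s^2+o(s^2), \tag{27}$$

$$\psi(s)=\tfrac\gamma2s^2+o(s^2). \tag{28}$$

Either one implies $0\le\psi(s)\le Cs^2$ on $\mathbb R$. It suffices to verify either one along $|s|=\sqrt{T/N}$. Indeed, $\psi$ is monotone on each half-line, and consecutive terms of this sequence have ratio tending to 1.

*Sufficiency.* Under (27), dominated convergence gives $H_k\to q_\gamma$, and **Proposition 1** applies.

Assume (28) in a general model. The variables $\kappa_n$ are bounded and $\mathbb E\kappa_n^4=O(k^2)$. Hence $\mathbb E\Theta(1+\kappa_n)=\mathbb E\kappa_n+\frac\gamma2\mathbb E\kappa_n^2+o(k)$. By (24) and Itô's isometry,

$$\frac{\varphi}{k}\,\mathbb E\Theta(1+\kappa_n)=\frac1k\,\mathbb E\int_{t_n}^{t_n+k}\Big(\mathcal G_{u_s}\varphi+\frac{\gamma}{2\varphi}|b(t,x,u_s)^\top\nabla\varphi|^2\Big)ds+o(1),$$

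uniformly over controls, with all functions evaluated at $(t,x)$. This replaces Step 2 of **Appendix B**. Steps 1 and 3 are unchanged.

*Test models.* For $j\in\mathbb N$, put

$$S(t,x)=(e^{C(T-t)}-1)e^{j\sin x},\qquad\text{so that}\quad S_x/S=j\cos x. \tag{29}$$

Given a continuous $F$, take $dX=dB$ and define $D$ by (16). It is bounded and uniformly continuous, and nonnegative if $C$ is large. Call this the $(F,j)$-model.

**Lemma C1** *Suppose (13) holds, $H_n\to H\in\overline{\mathcal H}$, and $\Psi^{k_n}\to S$ in the $(F,j)$-model. Then $L\ge j$, and $H(|z|)=F(z)$ for $|z|<j$.*

*Proof.* By periodicity the convergence is uniform. So the values lie between positive constants near $t=T/2$. Apply Steps 1 and 2 of **Appendix B** with $\varphi=S$. The supersolution inequality gives $H(|z|)\le F(z)<\infty$ for $|z|\le j$, so $L\ge j$. The subsolution inequality gives the reverse bound for $|z|<j$. ∎

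*Necessity in (a).* In the $(q_\gamma,1)$-model, the only solution is $S$, by **Lemma A3**. By **Lemma C1**, every cluster point of $H_k$ agrees with $q_\gamma$ on $[0,1)$. By uniqueness of Laplace transforms, its measure is $2\gamma\,ds$. **Lemma A2** then shows that $m_k\to2\gamma\,ds$ vaguely along the full sequence. The first identity in (21), at $z=1$, gives (27).

*Necessity in (b).* By (a), condition (27) holds. Suppose (28) fails. The convex functions $k^{-1}\psi(\sqrt k\,s)$ are bounded by $Cs^2$. Along a suitable sequence $k_n$, they converge locally uniformly to

$$\tfrac\gamma2s^2+\omega(s),$$

where $\omega$ is continuous and not identically zero. By (27), $\omega$ is odd. Also $|\omega(s)|\le C's^2$, so $\omega$ is not linear.

Choose $\alpha,\beta>0$ with $\omega(\alpha)/\alpha<\omega(\beta)/\beta$. The centered random variable $\xi_0$ with values $\alpha$ and $-\beta$ satisfies

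$$\mathbb E\omega(\xi_0)=\frac{\beta\omega(\alpha)-\alpha\omega(\beta)}{\alpha+\beta}<0.$$

Realize $\xi_0$ as a function of $B_1$, represent it as a stochastic integral, and truncate the integrand. The map $\xi\mapsto\mathbb E\omega(\xi)$ is continuous on $L^2$. We thus obtain a progressive process $\zeta$, bounded by a constant $\bar\zeta$, such that $\xi=\int_0^1\zeta\,dB$ satisfies $\mathbb E\omega(\xi)<0$.

Take $S$ from (29) with $j=1$, and consider the model

$$dX=u\,dB,\qquad A=[-\bar\zeta,\bar\zeta],\qquad D=-S_t-\tfrac{v^2}2\big(S_{xx}+\gamma S_x^2/S\big).$$

For large $C$ we have $D\ge0$. The function $S$ solves (11) with $H=q_\gamma$, and every $v$ attains the infimum. By hypothesis, uniqueness and periodicity, $\Psi^{k_n}\to S$ uniformly.

Apply (22) with $\varphi=S$ at $(T/2,0)$, where $S_x/S=1$. Use the control $u_s=\zeta_{(s-t_n)/k}$, computed from the rescaled Brownian increments. Then $\kappa_n/\sqrt k$ differs from a copy of $\xi$ by $o(1)$ in $L^2$. By (24),

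$$k^{-1}\mathbb E\kappa_n\to-\tfrac\gamma2\,\mathbb E\int_0^1\zeta^2ds=-\tfrac\gamma2\,\mathbb E\xi^2.$$

The quantity $\Theta(1+\kappa_n)-\kappa_n$ is nonnegative and at most a constant multiple of $\kappa_n^2$. Uniform integrability therefore gives

$$k^{-1}\mathbb E[\Theta(1+\kappa_n)-\kappa_n]\to\tfrac\gamma2\,\mathbb E\xi^2+\mathbb E\omega(\xi).$$

The sum of the two limits is negative, which contradicts (22). ∎

## D. Proof of Proposition 3

(a) As measures, $\Theta''\ge(\eta/p)(\Phi')^2e^{\eta(\Phi-1)}dz$. The density on the right tends to $\eta p$ at 1. So every vague limit of $m_k$ dominates $2\eta p\,ds$, and **Lemma A2** gives the claim when $L>0$. The degenerate element is unchanged by adding $q_{\eta p}$.

(b) *Step 1: Countably many targets.* For nonnegative $g\in C_c^\infty(0,\infty)$, put $H[g](z)=\int K(z,s)g(s)\,ds$. By separability, there is a sequence $g_n$ such that every tail of $(H[g_n])$ is dense in this family for locally uniform convergence.

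We claim that every $H\in\overline{\mathcal H}$ is the limit of a subsequence. If $L>0$, take the restriction of $m$ to $[0,j]$ and add an atom of mass $e^{j^2/(2L^2)}$ at $j$. If $L=0$, take only an atom of mass $e^{j^3}$ at $j$. For fixed $z>0$,

$$\log K(z,j)=-j^2/(2z^2)+O(\log j).$$

The contribution of the atom therefore tends to 0 for $z<L$, and to infinity for $z>L$. So the integrals of $K$ against these finite measures converge to $H$. Since $K$ is 1-Lipschitz in $s$, each measure can be shifted and mollified to a density $g$ with error at most $1/j$. The claim follows.

*Step 2: Separated scales.* Fix a smooth Orlicz function $\Phi_0$ equal to $1+p(z-1)$ on a neighborhood of $[1,\infty)$. For $p=1$ take $\Phi_0(z)=z$. For $p>1$ smooth the corner of $\max\{z/2,\,1+p(z-1)\}$.

For scales $\varepsilon_n=\sqrt{T/N_n}$, define

$$E_n(z)=\varepsilon_n^2\int(z/\varepsilon_n-s)_+\,g_n(s)\,ds.$$

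Then $E_n''(z)=g_n(z/\varepsilon_n)$ and $0\le E_n'\le\varepsilon_n\|g_n\|_1$. Also, $E_n$ vanishes on a neighborhood of $(-\infty,0]$.

Starting from $\varepsilon_0=1$, choose $\varepsilon_n<\varepsilon_{n-1}$ inductively, so small that:

1. The support of $E_n''$ lies in $(0,2^{-n})$, to the left of all earlier supports, and $E_n''(z)\le\log(1/z)$ there.
2. $\varepsilon_n\|g_n\|_1\le2^{-n}\varepsilon_{n-1}$.
3. $\varepsilon_n^{-2}\sum_{i<n}\mathbb E E_i(n\varepsilon_nG)\le2^{-n}$.

The third requirement can be met because the earlier $E_i$ are Lipschitz and vanish near 0, while $G$ has Gaussian tails. Set

$$E=\sum_{n\ge1}E_n,\qquad\Phi_\star(z)=\Phi_0(z)+pE(z-1).$$

By the second requirement, $\sum E_n'$ converges uniformly. So $\Phi_\star$ is a $C^1$ Orlicz function with $\Phi_\star'(1)=p$. By the first, it is smooth away from 1, and $\Phi_\star'$ has modulus of continuity $O(s\log(1/s))$.

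*Step 3: The limits.* Take $k=\varepsilon_n^2$ and $0\le z\le n$. The $n$th term of $k^{-1}\mathbb E E(z\sqrt k\,G)$ equals $H[g_n](z)$. The earlier terms contribute at most $2^{-n}$. The later terms contribute at most

$$\frac z{\varepsilon_n}\sum_{i>n}\varepsilon_i\|g_i\|_1\le2^{-n}z.$$

By (26), $\psi(s)-E(s)=\frac{\eta p}2s^2+o(s^2)$ at 0. This difference grows at most linearly at infinity. Dominated convergence gives, for every $\eta\ge0$ and $z\ge0$,

$$H_{\varepsilon_n^2}(z)=q_{\eta p}(z)+H[g_n](z)+o(1).$$

Step 1 completes the proof. ∎

## E. Proof of Proposition 4

Assume (ii). By **Proposition 3** with $\eta=0$, there are steps along which $H_{k_n}\to H$. A bounded positive classical solution is a viscosity solution, so **Proposition 1** gives (i).

Assume (i). We first show that (13) must hold. Since $\Theta_n(R)\ge R-1$, its failure would give $R>1$ and $c_0\in(0,1]$ with $\Theta_n(R)\ge e^{c_0/k_n}$ along a subsequence.

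Let $\mathcal I=[\sqrt{c_0}/2,\sqrt{c_0}]$, and choose $j$ with $e^{j\sin x}\ge2R$ on $\mathcal I$. In the $(F,j)$-model, $\Psi^{k_n}\to S$. So for large $n$, the ratio

$$Z_n=\Psi^{k_n}(k_n,B_{k_n})/\Psi^{k_n}(0,0)$$

is at least $R$ on $\{B_{k_n}\in\mathcal I\}$. By (20) and $\Theta_n\ge-1$,

$$0=\mathbb E\Theta_n(Z_n)\ge-1+e^{c_0/k_n}\,\frac{\sqrt{c_0}}{2\sqrt{2\pi k_n}}\,e^{-c_0/(2k_n)}.$$

The right-hand side tends to infinity, a contradiction. Thus (13) holds.

By **Lemma A2**, a subsequence of $H_n$ converges to some $H\in\overline{\mathcal H}$. Applying **Lemma C1** for every $j$ gives $L=\infty$ and $F=H(|\cdot|)$. ∎

## F. Proof of Proposition 5

We write the constructions for initial time 0. Those used for (a) are the same at any initial time. Note that $D_0(t,\cdot)$ is Lipschitz on $[0,\infty)$, strictly decreasing on $[0,U]$, and zero on $[U,\infty)$.

*Step 1: Discharge plans.* For a progressive $[0,U]$-valued process $\pi$, define the storage reflected at the capacity,

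$$Y^\pi_t=\min\Big\{y+\int_0^t(f-\pi),\ \ \bar Y+\min_{0\le s\le t}\int_s^t(f-\pi)\Big\}. \tag{30}$$

It dominates every absolutely continuous path $Z\le\bar Y$ with $Z_0=y$ and $\dot Z\le f-\pi$. Its derivative is $f-\pi$ below $\bar Y$. Almost everywhere on $\{Y^\pi=\bar Y\}$, the derivative is 0 and $f\ge\pi$.

Suppose $Y^\pi>0$ throughout. Discharge $\pi$ below capacity and $\max\{\pi,f\}$ at capacity. This control is admissible, has storage $Y^\pi$, and has cost rate at most $D_0(t,\pi_t)$.

*Step 2: Removing the constraints.* Let $\hat U=\max\{U,\sup f\}$. For $\delta>0$, put

$$\alpha(y)=\min\{1,(\bar Y-y)_+/\delta\},\qquad\beta(y)=\min\{1,y_+/\delta\}.$$

Consider the system with the same cloud cover and with

$$\dot Z=\alpha(Z)f-\beta(Z)v,\qquad v\in[0,\hat U],\qquad\text{cost rate }D_0(t,\beta(Z)v).$$

After projecting $x$ onto $[0,1]$ in the coefficients, this is a drift-controlled model on $\mathbb R^2$. Call its value $V_\delta^k$. It is nonincreasing in $y$, by comparison for the equation of $Z$. We claim that, if $\theta=\delta/\min\{y,\bar Y-y\}\le1$, then

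$$\Psi^k\le V^k_\delta\le\Psi^k+C\theta, \tag{31}$$

where $C$ does not depend on $\Phi,\eta,k$.

For the first inequality, note that $Z$ stays in $(0,\bar Y)$. The plan $\pi=\min\{U,\beta(Z)v\}$ has $Y^\pi\ge Z>0$, and $D_0(t,\pi)=D_0(t,\beta(Z)v)$. Step 1 applies.

For the second, let $u$ be admissible with storage $Y$, and take $v=(1-\theta)u+\theta f$. The path $Z=\theta y+(1-\theta)Y$ stays in $[\delta,\bar Y-\delta]$, where $\alpha=\beta=1$. It is therefore the path generated by $v$. Its cost rate exceeds that of $u$ by at most a constant times $\theta$. This proves (31).

*Step 3: Proof of (a).* By **Proposition 1**, $V_\delta^{k_n}$ converges to a solution $V_{\delta,H}$ that depends only on $\delta$ and $H$. By (31), $V_{\delta,H}$ converges locally uniformly for $0<y<\bar Y$ as $\delta\to0$. Its limit $\Psi_H$ is also the limit of $\Psi^{k_n}$.

On any compact subset of the interior, $\alpha=\beta=1$ for small $\delta$. By stability, $\Psi_H$ solves (11) there with $A=[0,\hat U]$. It is nonincreasing in $y$, so every touching test function has $\varphi_y\le0$. Hence no $v>U$ improves on $v=U$, and we may take $A=[0,U]$. Finally, (14) implies $H_k\to q_{\eta p+c/p}$, as shown in **Appendix C**.

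*Step 4: The two bounds in (b).* Given any sequence of steps tending to 0, pass to a subsequence with $H_{k_n}\to H\ge q_{\eta p}$, using **Lemma A2** and **Proposition 3**(a). Give the model of Step 2 a terminal value $\epsilon>0$. By **Appendix B**, the lower half-relaxed limit of its values is a supersolution for $H$, even if $L=0$. It is therefore a supersolution for $q_{\eta p}$, and it dominates $V_{\delta,q_{\eta p}}$ by **Lemma A3**. Letting $\epsilon,\delta\to0$ gives $\liminf\Psi^{k_n}\ge\Psi_{\eta p}$.

Let $\pi^0$ attain $W(y)$. Let $Y^0$ be given by (30) with $\underline f$ and $\pi^0$. By (17), $Y^0\ge0$. For $0<\theta<1$, use the plan

$$\pi=\min\{U,\ (1-\theta)\pi^0+f-\underline f\}.$$

Step 1 gives $Y^\pi\ge\theta y+(1-\theta)Y^0>0$. The resulting cost rate is at most

$$D_0\big(t,\pi^0_t+f(t,X_t)-\underline f(t)\big)+C\theta\ \le\ D_0(t,\pi^0_t)+C\theta. \tag{32}$$

Hence $\Psi^k(0,x,y)\le W(y)$ for all $\Phi,\eta,k$.

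*Step 5: Filling the interval.* By (a), we can compute $\Psi_\gamma$ using $\eta=0$ and $\Phi(z)=z^{1+\gamma}$. Then $\rho_t$ is the conditional $L^{1+\gamma}$ norm. Minkowski's inequality and backward induction give

$$\Big\|\int_0^TD\,dt\Big\|_{1+\gamma}\le J_0\le\int_0^T\|D\|_{1+\gamma}\,dt. \tag{33}$$

For $\epsilon>0$, let $\mathcal E=\{\int_0^T(f-\underline f)\,dt\le\epsilon\}$. The cloud diffusion is nondegenerate in $(0,1)$. With positive probability it therefore moves quickly into any given neighborhood of 1 and stays there until $T$. So $\mathbb P(\mathcal E)>0$.

On $\mathcal E$, for any admissible $u$, the path $\min\{u,U\}$ satisfies (17) with $\epsilon$ added to both right-hand sides. Since $y\le\bar Y$, multiplying the path by $y/(y+\epsilon)$ makes it satisfy (17). Thus $\int_0^TD\,dt\ge W(y)-C\epsilon/y$ on $\mathcal E$. By (33),

$$\Psi_\gamma(0,x,y)\ge\mathbb P(\mathcal E)^{1/(1+\gamma)}\big(W(y)-C\epsilon/y\big).$$

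Together with Step 4, this shows that $\Psi_\gamma(0,x,y)\to W(y)$ as $\gamma\to\infty$.

Next, $V_{\delta,q_\gamma}$ is continuous in $\gamma>0$. Indeed, $\hat q_{\gamma'}=(\gamma'/\gamma)\hat q_\gamma$, and all these solutions lie between 0 and $C(T-t)$. Their half-relaxed limits as $\gamma'\to\gamma$ are therefore a subsolution and a supersolution with zero terminal value, and **Lemma A3** applies. By (31), $\Psi_\gamma(0,x,y)$ is also continuous in $\gamma$.

For $\Phi_\star$, the cluster set contains $\Psi_\gamma(0,x,y)$ for every $\gamma\ge\eta p$, by **Proposition 3**(b) and part (a). The cluster set is closed, so it contains the whole interval (18). This proves (b).

*Step 6: Proof of (c).* Use (32) in the upper bound of (33), and let $\theta\to0$. For every $\gamma>0$,

$$\Psi_\gamma(0,x,y)\le\int_0^T\big\|D_0\big(t,\pi^0_t+f(t,X_t)-\underline f(t)\big)\big\|_{1+\gamma}\,dt.$$

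The integrand is at most $D_0(t,\pi^0_t)$. It is strictly smaller when $I_t>0$ and $\pi^0_t<U$, because $\mathbb P(X_t<1)>0$. By (17) and (19), these times form a set of positive measure. Hence $\Psi_\gamma(0,x,y)<W(y)$, in particular for $\gamma=\eta p$. ∎
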